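# Group Privacy of DP-SGD Factorizes over a Bounded-Degree Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case group privacy of differentially private stochastic gradient descent (DP-SGD) is known exactly, and is attained by a group with identical gradients. We show that no dataset can contain many such groups. For every dataset and loss, there is a graph on the records such that the privacy of every group is bounded, up to a prescribed additive error, by the composition of the worst-case bounds of its connected components. The degree of the graph is bounded independently of the dataset size $n$ and the dimension. For fixed $k$, only $O(n)$ groups of size $k$ can therefore approach the worst case, and all but an $O(1/n)$ fraction obey $k$-fold composition. We also give an explicit finite-sample bound for random groups of growing size and determine their exact limiting privacy curve. In that curve, the worst-case factor $k^2(e^{1/\sigma^2}-1)$ is replaced by $k(e^{1/\sigma^2}-1)+k^2/B$, where $\sigma$ is the noise multiplier and $B$ is the expected batch size.

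## 1 Introduction

Privacy accounting for DP-SGD [1] reduces a training run to a pair of simple distributions. For groups of $k$ records and sampling rate $p$, Mahloujifar, Sablayrolles, Cormode and Jha [15] showed that each step is dominated by $\mathcal N(\mathrm{Bin}(k,p),\sigma^2)$ and $\mathcal N(0,\sigma^2)$. Ganesh [8] obtained the same pair from the mixture-of-Gaussians analysis of [3]. Schuchardt et al. [17] extended it to simultaneous insertions and deletions, and Jiang et al. [13] gave closed-form Rényi bounds.

These dominating pairs are tight, but the example showing this contains a single group with parallel gradients, while all other gradients vanish. If many records share a direction, their own sampling noise conceals that direction. This raises a question: *how many groups of one dataset can be as exposed as the worst case, and what is the optimal guarantee for the others?*

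The question matters whenever the group is not chosen by an adversary, as with routine deletion requests. Earlier improvements on the worst case need additional structure. The authors of [15] note that their bound improves if the group's gradients are orthogonal. Growth of order $\sqrt k$ holds in the local model [2]. It also holds, up to logarithmic factors, when $k$ i.i.d. records are replaced by fresh ones [4, 9]. That result does not extend to removal, since a full-batch noisy count exposes every group maximally. Finally, sampling noise has been studied as a source of individual privacy [11, 14], and Thudi et al. [18] give per-instance bounds in terms of the actual gradients.

**Our contributions:** We refine the domination theorems of [8, 15, 17] without changing the algorithm or assuming anything about the data or the loss. Theorem 3.5 replaces the worst-case pair of a group by a product over its components in a bounded-degree graph. The earlier bounds correspond to treating the group as one component. Our main tool is Lemma 3.3: after subtracting shifts that sampling noise conceals, each gradient is nearly orthogonal to all but boundedly many others.

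Our degree bound is doubly exponential, so Theorem 3.5 is a structural result. For random groups, a separate argument gives an explicit finite-sample guarantee (Theorem 4.1), a $\sqrt k$ rule for the noise (Corollary 4.2), and the exact limiting curve (Theorem 4.3).

## 2 Preliminaries

**DP-SGD.** Fix $p\in(0,1)$, $\sigma>0$, a number of steps $T$, and a dataset $D$ of $n$ records. At step $t$, the history $y_{<t}$ determines measurably a clipped gradient $g_i\in\mathbb R^d$, with $\|g_i\|\le1$, for each $i\in D$. On input $A\subseteq D$, the algorithm releases
$$y_t=\sum_{i\in A}I_ig_i+\sigma Z,$$
with fresh independent $I_i\sim\mathrm{Bernoulli}(p)$ and a standard Gaussian vector $Z$. Division by a public batch size is post-processing. We write $M(A)$ for the law of $(y_1,\dots,y_T)$. An *instance* is a choice of dataset, dimension and gradient rule.

Let $H_\alpha(P,Q)=\int(P-\alpha Q)_+$ and $\mathrm{TV}=H_1$. The weighted total variation distance of [15] equals $2H_\alpha-1+\alpha$. The privacy curve of a pair is
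$$\delta(\varepsilon;P,Q)=\max\{H_{e^\varepsilon}(P,Q),\,H_{e^\varepsilon}(Q,P)\}.$$
For a group $S\subseteq D$, put $\delta_S(\varepsilon)=\delta(\varepsilon;M(D),M(D\setminus S))$.

**Definition 2.1 (Domination with slack).** We write $(P,Q)\preceq_\eta(Y,X)$ if
$$H_\alpha(P,Q)\le H_\alpha(Y,X)+(1+\alpha)\eta\qquad\text{for all }\alpha>0.$$

We omit $\eta$ when it is zero. Since $H_\alpha(Q,P)=1-\alpha+\alpha H_{1/\alpha}(P,Q)$, the relation is preserved by swapping both pairs, so it bounds the privacy curve up to $(1+e^\varepsilon)\eta$. It is also preserved by post-processing $P$ and $Q$. Moving each of them by at most $\eta'$ in total variation increases the slack by at most $\eta'$.

The best previous bound uses the pair
$$\mathcal G_{a,b}=\big(\mathcal N(\mathrm{Bin}(a,p),\sigma^2),\ \mathcal N(-\mathrm{Bin}(b,p),\sigma^2)\big).$$

**Theorem 2.2 (Worst-case group privacy).** *Let $S^+,S^-$ be disjoint sets of sizes $a,b$, and let $\|g_i\|\le1$. Then*
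$$\Big(\sum_{i\in S^+}I_ig_i+\sigma Z,\ \sum_{i\in S^-}I_ig_i+\sigma Z\Big)\preceq\mathcal G_{a,b}.$$

The case $b=0$ is [15, Theorem 3.1] and [8, Theorem 3.1]. The general case is [17, Theorem 3.8]. We also need the usual composition lemma, with slack included.

**Lemma 2.3.** *Let $P,Q$ be laws of $T$-step processes with positive conditional densities. Suppose that $(p_t,q_t)\preceq_{\eta_t}(Y_t,X_t)$, where $\eta_t$ may depend on the history and $Y_t,X_t$ are fixed positive densities. Then*
$$H_\alpha(P,Q)\le H_\alpha\Big(\bigotimes_tY_t,\bigotimes_tX_t\Big)+\sum_t(\mathbb E_P\eta_t+\alpha\,\mathbb E_Q\eta_t).$$

*Proof.* Let $P',Q'$ be the laws of the first $T-1$ outputs. Then
$$H_\alpha(P,Q)=\int P'\,H_{\alpha Q'/P'}(p_T,q_T)\le H_\alpha(P'\otimes Y_T,Q'\otimes X_T)+\int(P'+\alpha Q')\eta_T.$$
The first term on the right equals $\int Y_T\,H_{\alpha X_T/Y_T}(P',Q')$. Apply induction inside this integral. ∎

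## 3 Factorized group privacy bounds

We begin with one step and fixed gradients. Let $O_A$ be its output on $D\setminus A$. The following quantity measures how well that output conceals a shift.

**Definition 3.1 (Visibility).** For $u\in\mathbb R^d$, let
$$\mathrm{vis}_m(u)=\max_{|A|\le m}\mathrm{TV}(O_A+u,\,O_A).$$

Visibility is subadditive and continuous in $u$, and nondecreasing in $m$. The next three lemmas are proved in Appendix A. The first says that a component shared by many gradients has low visibility.

**Lemma 3.2.** *Suppose that at least $K+m$ records have decompositions $g_j=u+w_j+z_j$, where $\|w_j\|\le1$, $\langle w_j,w_{j'}\rangle\le10/K$ for $j\ne j'$, and $\mathrm{vis}_{m+1}(z_j)\le\rho$. Then $\mathrm{vis}_m(u)\le\rho+\tau(K)$, where*
$$\tau(K)=\frac1{2\sqrt{pK}}+\frac12\Big(e^{10/(K\sigma^2)}-1+\frac{e^{1/\sigma^2}}{(1-p)K}\Big)^{1/2}.$$

Note that $\tau(K)\to0$ as $K\to\infty$. Subtracting a shared component shortens the gradients, and this can happen only a bounded number of times. This leads to our key lemma.

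**Lemma 3.3.** *For $k\ge1$ and $\theta\in(0,1]$, there is $N_1=N_1(k,\theta,p,\sigma)$ with the following property. For any gradients $g_i$ in the unit ball, there are vectors $v_i$ in the unit ball such that:*

1. *$\mathrm{vis}_k(g_i-v_i)\le\theta$ for every $i$;*
2. *for every $e$ in the unit ball, at most $N_1$ records $j$ satisfy $|\langle e,v_j\rangle|\ge\theta$.*

For disjoint sets $S^+,S^-$ and a partition $\pi$ of their union, define
$$\mathcal G_\pi=\bigotimes_{C\in\pi}\mathcal G_{|C\cap S^+|,\,|C\cap S^-|}.$$

**Lemma 3.4.** *For any gradients in the unit ball, there is a graph on $D$ of maximum degree at most $N_1$ with the following property. Whenever $|S^+\cup S^-|\le k$ and no edge joins different parts of $\pi$,*
$$(O_{S^-},O_{S^+})\preceq_{\eta_1}\mathcal G_\pi,\qquad\text{where }\eta_1=k\theta+k^2\theta/\sigma.$$

This graph depends on the history. Our main result gives a single graph for the whole adaptive run.

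**Theorem 3.5 (Main result).** *For all $k,T,p,\sigma$ and $\eta\in(0,1)$, there is a number $N$, independent of $n$ and $d$, such that the following holds. Every instance of DP-SGD admits a graph $\Gamma$ on $D$, of maximum degree at most $N$, such that for all disjoint $S^+,S^-\subseteq D$ with $|S^+\cup S^-|\le k$,*
$$\big(M(D\setminus S^-),\,M(D\setminus S^+)\big)\preceq_\eta\mathcal G_\pi^{\otimes T}.$$
*Here $\pi$ consists of the connected components of the subgraph of $\Gamma$ induced on $S^+\cup S^-$.*

We first record the consequence for $S^-=\emptyset$, which is the neighboring relation of [15].

**Corollary 3.6.** *In every instance, at most $(kN)^{k-c}n^c$ groups of size $k$ have $c$ or fewer components, for $1\le c\le k$. All but a fraction $\binom k2N/(n-1)$ of the groups of size $k$ satisfy*
$$(M(D),M(D\setminus S))\preceq_\eta\mathcal G_{1,0}^{\otimes kT}.$$
*For a uniformly random group $S$ of size $k$, with $k,T,p,\sigma,\varepsilon$ fixed,*
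$$\lim_{n\to\infty}\ \sup_{\text{instances}}\mathbb E\,\delta_S(\varepsilon)=\delta\big(\varepsilon;\mathcal G_{1,0}^{\otimes kT}\big).$$

*Proof.* A group with at most $c$ components can be listed so that each member after the first $c$ is adjacent to an earlier one. This gives the count. A random pair of records is an edge with probability at most $N/(n-1)$, which gives the fraction. Letting $n\to\infty$ and then $\eta\to0$ bounds the limit from above. Orthonormal gradients attain it for every group. ∎

*Proof of Theorem 3.5.* Choose $\theta$ so that $T\eta_1=\eta/2$. Order the finitely many graphs on $D$, and let $\Gamma_t$ be the first one that satisfies Lemma 3.4 for the gradients at step $t$. For a fixed graph, this is a closed condition on the gradients. Hence $\Gamma_t$ is a measurable function of $y_{<t}$.

Let $P=M(D)$ and $\gamma=\eta(1-p)^{kT}/k^2$. Include the edge $ij$ in $\Gamma$ when
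$$\sum_tP(ij\in\Gamma_t)>\gamma.$$
Summing over $j$ shows that $\Gamma$ has degree at most $N=TN_1/\gamma$.

Fix $S^+,S^-$, and let $\pi$ be their partition into components. Step $t$ is dominated by $\mathcal G_\pi$ with slack
$$\eta_t=\eta_1+\mathbf 1\{\text{an edge of }\Gamma_t\text{ joins different parts of }\pi\},$$
because slack 1 is always valid. A run on $D$ that is conditioned never to sample $A$ is a run on $D\setminus A$. Thus $M(D\setminus A)\le(1-p)^{-kT}P$ for $|A|\le k$. Records in different parts are not adjacent in $\Gamma$, so under either of the two laws being compared,
$$\sum_t\mathbb E\eta_t\le T\eta_1+\binom k2(1-p)^{-kT}\gamma\le\eta.$$
Lemma 2.3 completes the proof. ∎

**Remark 1 (Tightness).** Both the product pair and the order $n^c$ are attained. Fix component sizes $(a_1,b_1),\dots,(a_c,b_c)$ with total $k$. For each $j$, create $\lfloor n/k\rfloor$ blocks containing $a_j$ records with gradient $e$ and $b_j$ records with gradient $-e$. Use orthonormal vectors $e$ for different blocks, and give any remaining records gradient zero. Choosing one block of each type produces $\lfloor n/k\rfloor^c$ groups whose privacy is exactly that of $\mathcal G_\pi^{\otimes T}$.

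Sub-sampling is necessary: if $p=1$ and all gradients equal one unit vector, every group attains the worst case. For fixed $p$ and $\sigma$, our proof gives $\log\log N=O(T^2k^4/\eta^2)$. We do not know the optimal degree.

**Comparison with the worst-case pair.** Remark 1 realizes $\mathcal G_\pi$ by actual gradients, so Theorem 2.2 gives $\mathcal G_\pi\preceq\mathcal G_{|S^+|,|S^-|}$. In the setting $S^-=\emptyset$ of [15], the domination is strict whenever $\pi$ has two or more parts. Indeed, for independent $J_C,J'_C\sim\mathrm{Bin}(|C|,p)$, the second moments of the two likelihood ratios satisfy
$$\mathbb E\,e^{\sum_CJ_CJ'_C/\sigma^2}<\mathbb E\,e^{(\sum_CJ_C)(\sum_CJ'_C)/\sigma^2}.$$
There are finitely many patterns of component sizes. For small enough $\eta$, only the $O(n)$ connected groups can therefore be close to the worst-case pair.

## 4 Calculating the bound for random groups

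In this section, $S$ is a uniformly random group of size $k<n$, and $k$ may grow with the other parameters. The adversary knows $S$. By Markov's inequality, a bound $\mathbb E\,\delta_S(\varepsilon)\le\delta$ gives $(\varepsilon,\delta/\gamma)$-indistinguishability for all but a $\gamma$ fraction of the groups.

Write $(Y,X)=\mathcal G_{1,0}$, and regard $x=X/Y-1$ as a random variable under $Y$. Our bound uses the one-dimensional quantities
$$x_r=\|x\|_r,\qquad h=\|\sqrt{1+x}-1\|_2,\qquad h_4=\|\sqrt{1+x}-1\|_4^2,$$
$$c_r=\frac1{1-p}\Big\|\frac{\mathrm{Bin}(n-k,p)}{n-k}-p\Big\|_r.$$
Set
$$\omega=\min\{h,(c_2+h_4)/2\},\qquad\bar h=h+\omega,\qquad v=k\omega^2/\bar h^2.$$

**Theorem 4.1.** *For every instance and all $\varepsilon\ge0$, $s,\lambda,\zeta>0$ and $r\ge2$,*
$$\mathbb E\,\delta_S(\varepsilon)\le\exp\Big(\tfrac12\lambda(\lambda+1)e^{(\lambda+1)\zeta}\mu_s^2-\lambda\varepsilon\Big)+e^\varepsilon\Big(\beta_s+\frac{T\Delta_r^r}{(1-e^{-\zeta/r})^r}\Big),$$
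*where*
$$\mu_s=2\sqrt T\Big(\sqrt{k\bar h^2+k^2\omega^2}+2s\bar h\Big),\qquad\beta_s=e^s\Big(\frac v{v+s}\Big)^{v+s},$$
$$\Delta_r=2\sqrt{rk}\,x_r+k(c_r+x_{2r}^2).$$

The first term is essentially a Gaussian tail bound with parameter $\mu_s$. The other two account for exceptional groups and for large losses in a single step. Write $B=np$ and $\chi^2=e^{1/\sigma^2}-1$.

**Corollary 4.2.** *There is an absolute constant $C$ with the following property. Let $\sigma\ge1$, $p\le1/2$, $k\le n/2$ and $\varepsilon,\delta\in(0,1]$. Put $\Lambda=\log(9T/\delta)$, and assume $B\ge\Lambda$ and $T\ge\Lambda^5e^{10\sqrt\Lambda/\sigma}$. Then every instance satisfies $\mathbb E\,\delta_S(\varepsilon)\le\delta$, provided that*
$$C\,p\sqrt{T\log(3/\delta)}\,\Big(\frac{\sqrt k+\Lambda}{\sigma}+\frac k{\sqrt B}\Big)\le\varepsilon.$$

Both the $\sqrt k$ term and the $k/\sqrt B$ term are needed. The next theorem identifies their exact constants.

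**Theorem 4.3 (Exact limiting curve).** *Fix $\sigma$. Suppose that $T\to\infty$, $B\to\infty$ and*
$$Tp^2\Big(k\chi^2+\frac{k^2}B\Big)\to\mu^2\in(0,\infty).$$
*Then, for every $\varepsilon\ge0$,*
$$\sup_{\text{instances}}\mathbb E\,\delta_S(\varepsilon)\ \longrightarrow\ \delta\big(\varepsilon;\mathcal N(\mu,1),\mathcal N(0,1)\big).$$

For comparison, at fixed $k$ the central limit theorem for composition [5] assigns the worst-case pair the squared parameter $Tp^2k^2\chi^2$. At $\sigma=1$, $B=4096$ and $k=100$, the two formulas for $\mu$ differ by a factor of about $9.9$.

If $k\to\infty$ in Theorem 4.3, the worst-case bound becomes vacuous. The sum of the outputs of $\mathcal G_{k,0}^{\otimes T}$ has mean $Tkp$ or $0$, and variance at most $T(\sigma^2+kp)$. Both $Tk^2p^2$ and $Tkp$ diverge, so Chebyshev's inequality gives $\delta(\varepsilon;\mathcal G_{k,0}^{\otimes T})\to1$.

## 5 Applications and Implications

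**Deletion requests:** Let $k_0=\varepsilon\sigma/(p\sqrt{T\log(3/\delta)})$. This is the order of the group size allowed by the Gaussian approximation of the worst-case pair. Under the conditions of Corollary 4.2, and for $k_0\gg\Lambda$, a model remains indistinguishable from a retrained one after order $\min\{k_0^2,\,k_0\sqrt B/\sigma\}$ random deletions.

**Privacy auditing:** By Corollary 3.6, removing a random group of fixed size from a large dataset cannot certify appreciably more than $k$-fold composition. This holds even if the auditor designs the dataset and the loss.

**Scope:** The graph $\Gamma$ depends on the instance. An adversary who chooses a group together with its gradients can still attain Theorem 2.2, so our results do not reduce the noise required against that adversary.

## A Deferred proofs

### A.1 Proof of Lemma 3.2

Fix $A$ with $|A|\le m$. Choose $K$ of the given records outside $A$, and let $J$ be uniform among them, independently of everything else. We compare consecutive terms of
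$$O_A,\qquad O_{A\cup\{J\}}+g_J,\qquad O_{A\cup\{J\}}+w_J+u,\qquad O_A+u.$$

The second term is the output when $J$ is forced into the batch. The likelihood ratio of this batch to an ordinary one is $\sum_jI_j/(pK)$, whose variance is at most $1/(pK)$. The first total variation distance is therefore at most $1/(2\sqrt{pK})$.

Conditioning on $J$ shows that the second distance is at most $\rho$.

For the third, cancel $u$. Forcing $J$ out of the batch and shifting the noise by $w_J$ gives the pair (batch, noise) the likelihood ratio
$$L=\frac1K\sum_j\frac{1-I_j}{1-p}\exp\Big(\frac{\langle w_j,Z\rangle}\sigma-\frac{\|w_j\|^2}{2\sigma^2}\Big).$$
By independence,
$$\mathbb EL^2=\frac1{K^2}\Big(\sum_{j\ne j'}e^{\langle w_j,w_{j'}\rangle/\sigma^2}+\sum_j\frac{e^{\|w_j\|^2/\sigma^2}}{1-p}\Big)\le e^{10/(K\sigma^2)}+\frac{e^{1/\sigma^2}}{(1-p)K}.$$
The third distance is at most $\frac12\sqrt{\mathbb EL^2-1}$. Adding the three bounds proves the lemma. ∎

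### A.2 Proof of Lemma 3.3

We combine Ramsey's theorem with an energy argument of the kind used in regularity lemmas. Let $R=\lceil2/\theta^2\rceil$. Choose an integer $K>24/\theta^2$ with $\tau:=\tau(K)\le\theta2^{-R}$. For $0\le\ell\le R$, define
$$\mathcal Z_\ell=\{z:\mathrm{vis}_{k+R-\ell}(z)\le(2^\ell-1)\tau\}.$$
These sets are closed, contain $0$, and increase with $\ell$. Thus $\mathrm{dist}(g_j,\mathcal Z_\ell)^2$ lies in $[0,1]$ and is nonincreasing in $\ell$. Each record $j$ therefore has a level $\ell=\ell(j)<R$ with
$$\mathrm{dist}(g_j,\mathcal Z_\ell)^2-\mathrm{dist}(g_j,\mathcal Z_{\ell+1})^2\le\theta^2/2.\tag{1}$$
Let $z_j$ be a point of $\mathcal Z_{\ell(j)}$ nearest to $g_j$, and put $v_j=g_j-z_j$. Then $\|v_j\|\le1$, and the first claim holds.

Let $K'=K+k+R$ and $N_1=2R(2K)^{2KK'}$. Suppose the second claim fails for some $e$. After possibly negating $e$, at least $(2K)^{2KK'}$ records share a level $\ell$ and satisfy $\langle e,v_j\rangle\ge\theta$.

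Split $[-1,1]$ into $2K$ intervals of length $1/K$. Color each pair of these records by the interval containing $\langle v_j,v_{j'}\rangle$. By Ramsey's theorem, a $c$-coloring of the pairs of $c^{cK'}$ points has a monochromatic set of size $K'$. Let $C$ be such a set, and let $\gamma$ be a point of its interval.

Put $u=\frac1{K'}\sum_{j\in C}v_j$ and $w_j=v_j-u$. Then $\|u\|\ge\langle e,u\rangle\ge\theta$. For $j\in C$, both $\langle v_j,u\rangle$ and $\|u\|^2$ are within $1/K+2/K'\le3/K$ of $\gamma$. Hence, for distinct $j,j'\in C$,
$$\langle w_j,w_{j'}\rangle\le\frac{10}K,\qquad\|w_j\|^2\le\|v_j\|^2-\|u\|^2+\frac{12}K<\|v_j\|^2-\frac{\theta^2}2.$$

Lemma 3.2, with $m=k+R-\ell-1$, now gives $\mathrm{vis}_m(u)\le2^\ell\tau$. By subadditivity, $z_j+u\in\mathcal Z_{\ell+1}$. Thus $\mathrm{dist}(g_j,\mathcal Z_{\ell+1})\le\|w_j\|$, contradicting (1). ∎

### A.3 Proof of Lemma 3.4

Take the vectors of Lemma 3.3, and join distinct $i,j$ when $|\langle v_i,v_j\rangle|\ge\theta$. This graph has degree at most $N_1$.

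With $S=S^+\cup S^-$, the two outputs are $O_S+\sum_{i\in S^\pm}I_ig_i$. Replacing $g_i$ by $v_i$ for $i\in S$ moves each law by at most $k\theta$ in total variation. Further replacing $v_i$ by $v_i'=v_i/\sqrt{1+k\theta}$ moves it by at most $k^2\theta/\sigma$. It remains to dominate the resulting pair exactly.

Let $G$ be the Gram matrix of $(v_i)_{i\in S}$, and let $G_0$ be its block-diagonal part according to $\pi$. Entries outside the blocks have absolute value below $\theta$, so $G_0+k\theta\,\mathrm{Id}-G$ is positive semidefinite. Choose a basis $(f_i)$ of $\mathbb R^S$ with Gram matrix
$$(G_0+k\theta\,\mathrm{Id})/(1+k\theta).$$
These vectors lie in the unit ball, and different parts span orthogonal subspaces. The pair $\sum_{i\in S^\pm}I_if_i+\sigma Z$ is thus a product over the parts. By Theorem 2.2 and Lemma 2.3, it is dominated by $\mathcal G_\pi$.

The linear map $L:f_i\mapsto v_i'$ is a contraction, by the comparison of Gram matrices. Apply $L$, add independent Gaussian noise with covariance $\sigma^2(\mathrm{Id}-LL^\top)$, and add the sampled gradient sum of $D\setminus S$. This post-processing produces $O_S+\sum_{i\in S^\pm}I_iv_i'$, as required. ∎

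### A.4 Proof of Theorem 4.1

As in [4, 9], we use concentration over the random records. We apply it to the Hellinger process [12], and handle adaptivity by a stopping argument similar to that of privacy filters [6].

Let $q_{t,A}$ be the conditional density of step $t$ on $D\setminus A$. Define
$$D_t=\int\big(\sqrt{q_{t,S}}-\sqrt{q_{t,\emptyset}}\big)^2,\qquad W_t=\int\big|q_{t,S}^{1/r}-q_{t,\emptyset}^{1/r}\big|^r.$$
We will show that, for every fixed transcript,
$$\Pr_S\Big[\sum_tD_t>\mu_s^2/4\Big]\le\min\{\beta_s,\,v/s^2\},\qquad\mathbb E_SW_t\le\Delta_r^r.\tag{2}$$

**Removing one record.** Fix a step, a history and a set $A$ with $|A|<k$. For $i\notin A$, put $x^{(i)}=q_{A\cup\{i\}}/q_A-1$. In this paragraph, expectations are under $q_A$, and $\mathrm{avg}$ averages over $i\notin A$.

Theorem 2.2 gives $\mathbb E(1+x^{(i)}-\alpha)_+\le\mathbb E_Y(1+x-\alpha)_+$ for all $\alpha>0$. The means agree, so $x^{(i)}$ is below $x$ in convex order. The functions $|x|^r$, $(\sqrt{1+x}-1)^2$ and $(\sqrt{1+x}-1)^4$ are convex. With $u_i=\sqrt{1+x^{(i)}}-1$, we obtain
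$$\|x^{(i)}\|_r\le x_r,\qquad\|u_i\|_2\le h,\qquad\|u_i^2\|_2\le h_4.$$

By Bayes' rule, $x^{(i)}=\mathbb E[(p-I_i)/(1-p)\mid y_t]$. The variables $(p-I_i)/(1-p)$ are i.i.d., centered, and have variance $p/(1-p)$. There are more than $n-k$ of them. Bessel's and Jensen's inequalities give, for every square-integrable function $\phi$ of the output,
$$\mathrm{avg}\,\big(\mathbb E[\phi x^{(i)}]\big)^2\le c_2^2\|\phi\|_2^2,\qquad\|\mathrm{avg}\,x^{(i)}\|_r\le c_r.$$
Since $u_i=(x^{(i)}-u_i^2)/2$ and also $\|u_i\|_2\le h$, it follows that
$$\mathrm{avg}\,\big(\mathbb E[\phi u_i]\big)^2\le\omega^2\|\phi\|_2^2.\tag{3}$$

**Revealing the group.** For a vector-valued set function $F$, write $\partial_iF(A)=F(A\cup\{i\})-F(A)$. Reveal $S$ in random order $i_1,\dots,i_k$. Let $m_j$ be the Doob martingale of $F(S)-F(\emptyset)$, with increments $d_j$. By telescoping, $m_0$ is a sum of $k$ expectations of terms $\mathrm{avg}\,\partial_iF(A)$.

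Given $i_1,\dots,i_{j-1}$, extend them uniformly to a set $A$ of size $k-1$, independently of $i_j$. Let $J=i_j$ if $i_j\notin A$, and otherwise choose $J$ uniformly outside $A$. By symmetry, $A\cup\{J\}$ has the conditional law of $S$ given $i_1,\dots,i_j$. Moreover, given $A$ and $i_1,\dots,i_{j-1}$, the record $J$ is uniform outside $A$. Hence
$$d_j=\mathbb E[\partial_JF(A)\mid i_1,\dots,i_j]-\mathbb E[\partial_JF(A)\mid i_1,\dots,i_{j-1}].\tag{4}$$

**The first bound in (2).** Take $F(A)=T^{-1/2}(\sqrt{q_{t,A}})_{t\le T}$ in the Hilbert space $\bigoplus_tL^2$. Then $\sum_tD_t=T\|m_k\|^2$ and $\|\partial_iF\|\le h$. By (3), Minkowski's inequality and Cauchy–Schwarz,
$$\mathrm{avg}\,\langle\psi,\partial_iF\rangle^2\le\omega^2\|\psi\|^2\qquad\text{for every }\psi.$$
In particular, $\|\mathrm{avg}\,\partial_iF\|\le\omega$. With (4), this gives
$$\|m_0\|\le k\omega,\qquad\|d_j\|\le\bar h,\qquad\mathbb E[\langle\psi,d_j\rangle^2\mid i_1,\dots,i_{j-1}]\le\omega^2\|\psi\|^2.$$

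Put $\rho_0=\sqrt{k\bar h^2+k^2\omega^2}$ and $\rho=\rho_0+2s\bar h$. Expanding the square yields
$$\|m_j\|^2\le\rho_0^2+2\sum_{l\le j}\langle m_{l-1},d_l\rangle.$$
If $\|m_j\|$ exceeds $\rho$ for the first time at $j$, then the martingale
$$\frac1{\rho\bar h}\sum_{l\le j}\langle m_{l-1},d_l\rangle\,\mathbf 1\{\|m_{l-1}\|\le\rho\}$$
is at least $s$. Its increments have absolute value at most 1, and its total conditional variance is at most $v$. Freedman's inequality [7] states that such a martingale reaches $s$ with probability at most $\beta_s$. Kolmogorov's inequality gives the bound $v/s^2$.

**The second bound in (2).** Take $F(A)=q_{t,A}^{1/r}\in L^r$. For $z\ge-1$,
$$|(1+z)^{1/r}-1|\le|z|,\qquad|(1+z)^{1/r}-1-z/r|\le z^2.$$
Therefore $\|d_j\|_r\le2x_r$ and $\|m_0\|_r\le k(c_r+x_{2r}^2)$. Scalar martingale differences satisfy $\|\sum_jd_j\|_r^2\le(r-1)\sum_j\|d_j\|_r^2$ [16]. Apply this at each output point and integrate, using Minkowski's inequality in $L^{r/2}$. The result is
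$$\big(\mathbb E_S\|m_k-m_0\|_r^r\big)^{1/r}\le2\sqrt{rk}\,x_r,$$
which completes the proof of (2).

**Converting to privacy.** Fix $S$, and put $P=M(D)$ and $V=\mu_s^2/4$. Let $(P',Q')$ be $M(D)$ and $M(D\setminus S)$ in either order, with conditional densities $p'_t,q'_t$. Let $t^*$ be the first time that $\sum_{l\le t}\log(p'_l/q'_l)$ exceeds $\varepsilon$. Then $H_{e^\varepsilon}(P',Q')\le P'(t^*\le T)$.

Call step $t$ *exceptional* if $\sum_{l\le t}D_l>V$ or $|\log(p'_t/q'_t)|>\zeta$. The first condition is determined by $y_{<t}$. The second has conditional probability at most $W_t/(1-e^{-\zeta/r})^r$ under either law. On histories $y_{<t}$ with $t^*\ge t$, we have $P'\le e^\varepsilon P$. Decomposing by the first exceptional step, the $P'$-probability of such a step by time $\min\{t^*,T\}$ is at most
$$e^\varepsilon\Big(P\Big[\sum_tD_t>V\Big]+\frac{\sum_t\mathbb E_PW_t}{(1-e^{-\zeta/r})^r}\Big).\tag{5}$$

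Let $\kappa=2\lambda(\lambda+1)e^{(\lambda+1)\zeta}$. For every $z>0$,
$$z^{-2\lambda}\,\mathbf 1\{z\ge e^{-\zeta/2}\}\le1-\lambda(z^2-1)+\kappa(z-1)^2.$$
For $z\ge e^{-\zeta/2}$, this is Taylor's theorem at 1 for $z^{-2\lambda}+\lambda z^2$, whose second derivative is at most $2\kappa$ there. For smaller $z$, the right side is positive. Substituting $z=\sqrt{q'_t/p'_t}$ shows that
$$\prod_{l\le t}(p'_l/q'_l)^\lambda\,\mathbf 1\{p'_l\le e^\zeta q'_l\}\,e^{-\kappa D_l}$$
is a nonnegative $P'$-supermartingale starting at 1. If $t^*\le T$ and no step up to $t^*$ is exceptional, it reaches $e^{\lambda\varepsilon-\kappa V}$. This has probability at most $e^{\kappa V-\lambda\varepsilon}$.

The sum of this bound and (5) applies to both orders of the pair, so it bounds $\delta_S(\varepsilon)$. Under $P$, the transcript is independent of $S$. Averaging over $S$ and applying (2) proves the theorem. ∎

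### A.5 Proof of Corollary 4.2

Under $X$, we have $Y/X=1+pU$, where $U=e^G-1$ and $G\sim\mathcal N(-1/(2\sigma^2),1/\sigma^2)$. Note that $\mathbb EU^2=\chi^2$. Since $1+pU\ge1-p$,
$$x_r\le\frac{p\|U\|_r}{1-p},\qquad h^2\le\frac{p^2\chi^2}{4(1-p)},\qquad h_4\le x_4^2.\tag{6}$$
Below, $\lesssim$ hides absolute constants independent of $C$. For $\sigma\ge1$, the inequality $|U|\le|G|(1+e^G)$ and Cauchy–Schwarz give $\|U\|_r\lesssim\sqrt r\,e^{r/\sigma^2}/\sigma$. Bernstein's inequality gives $c_r\lesssim\sqrt{rp/n}+r/n$.

Put $L=\log(3/\delta)$ and
$$\nu=p\big((\sqrt k+\Lambda)/\sigma+k/\sqrt B\big)\le\varepsilon/(C\sqrt{TL}).$$
Then $\bar h\lesssim p/\sigma$ and $k\omega\lesssim\nu+\nu^2\lesssim\nu$. Choose $s=2(\sqrt{v\Lambda}+\Lambda)$. This gives
$$\beta_s\le e^{-s^2/(2(v+s))}\le e^{-\Lambda},\qquad s\bar h\le(k+\Lambda)\omega+2\Lambda\bar h\lesssim\nu.$$
Thus $\mu_s\lesssim\sqrt T\nu$. With $\lambda=2L/\varepsilon$ and $\zeta=1/(\lambda+1)$, the first term of Theorem 4.1 is at most $\delta/3$ for large $C$.

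Let $r=\lceil\min\{\Lambda,\sigma\sqrt\Lambda\}\rceil\ge2$ and $E=e^{\sqrt\Lambda/\sigma}$. Then $x_{2r}\lesssim p\sqrt\Lambda E^2/\sigma$ and $c_r\lesssim p\sqrt{\Lambda/B}$, so $\Delta_r\lesssim\Lambda E^4\nu$. Consequently,
$$\frac{\Delta_r}{1-e^{-\zeta/r}}\lesssim\frac{\Lambda^2E^4\nu L}{\varepsilon}\le\frac{\Lambda^{5/2}E^4}{C\sqrt T}\le\frac1{CE}.$$
For large $C$, the left side is at most $1/(eE)\le e^{-\Lambda/r}$. The full bound is then at most $\delta/3+2e\delta/9<\delta$. ∎

### A.6 Proof of Theorem 4.3

The hypotheses imply $p\to0$ and $k/n\to0$.

**Upper bound.** Dominated convergence gives $h^2\sim p^2\chi^2/4$. Also $c_2\sim p/\sqrt B$ and, by (6), $h_4=O(p^2)$. Hence
$$\omega=o(h),\qquad4T\rho_0^2\to\mu^2,\qquad\Delta_4=O(T^{-1/2}).$$
Fix $V>\mu^2/4$. In (2), take $r=4$ and $s=\gamma\rho_0/\bar h$, with $\gamma>0$ fixed and so small that eventually $\mu_s^2/4\le V$. Then $v/s^2\le\omega^2/(\gamma\bar h)^2\to0$. By Markov's inequality, uniformly over instances, all but an $o(1)$ fraction of the groups satisfy
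$$P\Big[\sum_tD_t>V\Big]=o(1),\qquad\sum_t\mathbb E_PW_t=o(1).\tag{7}$$

Consider any sequence of instances and groups satisfying (7). If $L$ is the likelihood ratio of $M(D\setminus S)$ to $P$, the two divergences defining $\delta_S(\varepsilon)$ are
$$\mathbb E_P(1-e^\varepsilon L)_+\qquad\text{and}\qquad1-\mathbb E_P\min\{L,e^\varepsilon\}.\tag{8}$$
Stop the process just before $\sum_tD_t$ would exceed $V$. By (7), this changes (8) by $o(1)$. Then append $T$ steps comparing $\mathcal N(0,1)$ with $\mathcal N(m,1)$. Choose $m=O(T^{-1/2})$ from the history so that the $D_t$ sum to exactly $V$. Appending steps can only increase (8), and it adds $O(1/T)$ to $\sum_tW_t$.

For the modified process, write $L=\prod_t(1+\xi_t)^2$, where $1+\xi_t$ is the square root of the likelihood ratio of step $t$. Under $P$, the variable $\xi_t$ has conditional mean $-D_t/2$ and conditional second moment $D_t$. For each $a>0$, there is a constant $C_a$ with
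$$\mathbb E\big[\xi_t^2\,\mathbf 1\{|\xi_t|>a\}\mid y_{<t}\big]\le C_a\,\mathbb E\big[(\sqrt{1+\xi_t}-1)^4\mid y_{<t}\big]=C_aW_t.$$
So the Lindeberg condition holds. In particular, $\max_tD_t\to0$, $\max_t|\xi_t|\to0$ and $\sum_t\xi_t^2\to V$ in probability.

A martingale array that satisfies the Lindeberg condition, and whose total conditional variance tends to $V$, converges in law to $\mathcal N(0,V)$ [10, Corollary 3.1]. Thus $\sum_t\xi_t\Rightarrow\mathcal N(-V/2,V)$, and
$$\log L=2\sum_t\xi_t-\sum_t\xi_t^2+o_P(1)\ \Rightarrow\ \mathcal N(-2V,4V).$$
Both expressions in (8) involve bounded continuous functions of $\log L$. They converge to the Gaussian privacy curve with parameter $2\sqrt V$. Letting $V$ decrease to $\mu^2/4$ proves the upper bound.

**Lower bound.** Let $\gamma=B^{-1/2}$, and take orthonormal vectors $e_0,\dots,e_n$. Use the constant gradients
$$g_i=\sqrt{1-\gamma}\,e_i+\sqrt\gamma\,e_0.$$
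For any group $S$, put $U_{t,i}=\exp\big(\sqrt{1-\gamma}\,y_{t,i}/\sigma^2-(1-\gamma)/(2\sigma^2)\big)-1$, and consider the statistic
$$\sum_t\Big[p\sum_{i\in S}U_{t,i}+\frac kn\Big(\frac{y_{t,0}}{\sqrt\gamma}-(n-k)p\Big)\Big].$$
Here $y_{t,0}/\sqrt\gamma$ is the batch size plus Gaussian noise of variance $\sigma^2\sqrt B=o(B)$. The statistic has mean zero under $M(D\setminus S)$. Under $M(D)$, its mean is
$$T\big(kp^2(e^{(1-\gamma)/\sigma^2}-1)+k^2p/n\big)\to\mu^2.$$
Under either law, its variance is $(1+o(1))\,T\big(kp^2\chi^2+(k/n)^2B\big)\to\mu^2$.

Apart from an independent Gaussian term and a constant, the statistic is a sum of independent contributions indexed by a step and a record. Their fourth moments total $O\big(Tkp^4+TB(k/n)^4\big)=o(1)$. Lyapunov's theorem gives the limits $\mathcal N(0,\mu^2)$ and $\mathcal N(\mu^2,\mu^2)$ under the two laws. Thresholding at $\varepsilon+\mu^2/2$ attains the claimed curve in the limit, for every group. ∎
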